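# A Short Proof That Sparsely Observed Diffusion Trees Are Mostly Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each node of an unknown $n$-node tree is exposed independently with probability $\delta$, and that we see only the paths from the exposed nodes to the root. Chierichetti, Kleinberg, and Liben-Nowell proved that if no node has more than $k$ children, then with probability $1-e^{-\Omega(\delta n)}$, all but an $O(1/\log_k\delta^{-1})$ fraction of the observed nodes have exactly one observed child. Their argument cuts the tree into pieces and analyzes the sample within each piece.

We prove this theorem using one induction and one union bound, with no decomposition of the tree and no concentration inequality. The failure probability we obtain is at most $e^{-\delta n}$. We also give short, complete proofs of their results on the size of the observed tree, on estimating $n$, and on concentration, with improved bounds for the last two.

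## 1 Introduction

A petition that circulates by e-mail carries part of its own history: the signatures on any one copy list the people through whom that copy has passed. From copies that had been posted on the Web, Liben-Nowell and Kleinberg [5] recovered portions of the trees along which such petitions had traveled. The recovered trees branched very rarely, with more than 94% of their nodes having a single child. Golub and Jackson [2] reproduced this shape in simulations of partially observed branching processes. Chierichetti, Kleinberg, and Liben-Nowell [1] then proved that sparse observation forces it in every tree of bounded degree. Their theorem is the subject of this paper.

**The Model.** Fix a rooted tree $T$ with $n$ nodes and a rate $0<\delta<1$. In the *$\delta$-sampling* process of [1], a random set $E$ of *exposed* nodes is formed by including each node independently with probability $\delta$. The *revealed* tree $T_\delta$ consists of the exposed nodes and all their ancestors. We write $m$ for its number of nodes, $m_1$ for its number of single-child nodes, and $X_\delta$ for its number of internal (non-leaf) nodes. When every node of $T$ has at most $k\ge2$ children, we put

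$$\lambda=\log_k\delta^{-1}.$$

**Earlier Work on the Revealed Tree.** The main structural result of [1], Corollary 2.3 there, is that $m_1\ge(1-O(1/\lambda))\,m$ with probability $1-e^{-\Omega(\delta n)}$, provided that $\delta\le k^{-\alpha}$ for a constant $\alpha>1$. It rests on their Theorem 2.1, which gives $X_\delta\ge\Omega(\delta n\lambda)$ with probability $1-e^{-\Omega(\delta n)}$ when $\alpha>2$.

The proof outlined in [1] first finds $\Omega(\delta n)$ disjoint subtrees with $\Theta(1/\delta)$ nodes each. It next shows that, with high probability, a constant fraction of these contain an exposed node $\Omega(\lambda)$ levels below their root. Finally, it combines the resulting size bound with a tail bound on the number of leaves. We know of no other proof for arbitrary trees. (Our comparisons are with the proceedings version of [1], which defers the details to a full version that we have not seen.)

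The size of the revealed tree has also been studied for particular families. Phillips, Shenker, and Tangmunarunkit [8] considered $k$-ary trees in the context of multicast routing. Guillemin and Robert [3] considered supercritical Galton–Watson trees. Their Theorem 1 shows, in particular, that for deep complete $k$-ary trees the expected size is asymptotic to $\delta n\lambda$ as $\delta\to0$. Thus the order of the size bound cannot be improved.

**Our Results: A Direct Proof.** We bound the ratio of $X_\delta$ to $|E|$ directly, without estimating either quantity. The point is that there are few sets of nodes with few ancestors, and each of them is very unlikely to equal $E$. This gives the single-child theorem for every $\delta$ (Corollary 2.3). The size bound, which was the hard step in [1], then follows as a consequence (Corollary 2.4).

The general method is a familiar one. Comparing probabilities with weights of total mass at most one is an *encoding argument* based on Kraft's inequality [4]; see the survey by Morin, Mulzer, and Reddad [7]. Our induction is a weighted form of the standard generating-function recursion for counting subtrees. Our contribution is to apply these ideas to $\delta$-sampling.

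**Our Results: Estimation and Concentration.** Sections 3 and 4 treat the other two general results of [1], and are not needed for the single-child theorem. For size estimation we follow the approach of [1], and gain a factor of $\lambda$ in the exponent when $\delta\le k^{-2}$. For concentration of $m$, we replace their division into high and low nodes by a geometric series, which also removes all logarithmic factors from the hypothesis.

## 2 Single-Child Fraction

Throughout this section, every node of $T$ has at most $k\ge2$ children. Our plan is to give each set of nodes a weight, so that the nonempty sets have total weight at most $1$. We then check that a set with too few ancestors equals $E$ with probability at most $e^{-\delta n}$ times its weight.

For a set $A$ of nodes, let $x(A)$ be the number of nodes that are proper ancestors of at least one member of $A$. Thus $X_\delta=x(E)$. Define the weight of $A$ to be

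$$w(A)=k^{-|A|-5x(A)}.$$

**Lemma 2.1.** *The nonempty sets of nodes of $T$ have total weight at most $2/k$, and hence at most $1$.*

*Proof.* Let $Z(T)$ be the total weight of all sets, including the empty set, which has weight $1$. We show by induction on the size of $T$ that $Z(T)\le1+2/k$.

Let $S_1,\dots,S_d$ be the subtrees rooted at the children of the root, where $0\le d\le k$. To choose $A$, we decide whether it contains the root, and we choose its part $A_i$ in each $S_i$. If all the $A_i$ are empty, then $x(A)=0$. Otherwise $x(A)=1+\sum_i x(A_i)$, with $x(A_i)$ computed within $S_i$. Therefore

$$Z(T)=\Big(1+\frac1k\Big)\Big(1+k^{-5}\Big(\prod_{i=1}^d Z(S_i)-1\Big)\Big).$$

By induction, the product is at most $(1+2/k)^k\le e^2<k^3$. (In the base case $d=0$, it equals $1$.) Hence $Z(T)\le(1+1/k)(1+1/k^2)\le1+2/k$, where the last step uses $k+1\le k^2$. ∎

We now compare weights with probabilities.

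**Theorem 2.2.** *If $\delta\le k^{-2}$, then*

$$\Pr\Big[X_\delta\ge\frac{\lambda}{20}\,|E|\Big]\ge1-e^{-\delta n}.$$

*Proof.* We have $1/(1-\delta)\le4/3<k^{1/2}$ and $\lambda\ge2$, so

$$\frac{\delta}{1-\delta}\le k^{1/2-\lambda}\le k^{-1-\lambda/4}.$$

Call a set $A$ *bad* if $5x(A)<\lambda|A|/4$. A bad set is nonempty, and it satisfies

$$\Pr[E=A]=(1-\delta)^n\Big(\frac{\delta}{1-\delta}\Big)^{|A|}\le e^{-\delta n}\,k^{-|A|-\lambda|A|/4}\le e^{-\delta n}\,w(A).$$

Summing over the bad sets and using Lemma 2.1, we find that $E$ is bad with probability at most $e^{-\delta n}$. ∎

The main result follows by counting leaves.

**Corollary 2.3 (the single-child theorem).** *Let $T$ be a rooted tree with $n$ nodes, each having at most $k\ge2$ children. For every $0<\delta<1$,*

$$\Pr\Big[m_1\ge\Big(1-\frac{40}{\log_k\delta^{-1}}\Big)\,m\Big]\ge1-e^{-\delta n}.$$

*Proof.* If $\lambda<2$, the coefficient of $m$ is negative and there is nothing to prove, so assume $\lambda\ge2$. Every leaf of $T_\delta$ is exposed, and a rooted tree has at least as many leaves as it has nodes with two or more children. Hence, on the event of Theorem 2.2,

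$$m-m_1\le2|E|\le\frac{40X_\delta}{\lambda}\le\frac{40m}{\lambda}.\qquad∎$$

This completes the proof of the single-child theorem. As in [1], the inequality holds trivially when $T_\delta$ is empty. Counting that outcome as a failure would add at most $e^{-\delta n}$ to the failure probability.

### 2.1 The number of internal nodes

We next recover Theorem 2.1 of [1]. From here on we use the standard Chernoff bounds [6, Chapter 4]: if $B$ is a sum of independent indicator variables, $\mathbb E[B]=\mu$, and $0<\gamma<1$, then

$$\Pr[B<\mu/2]\le e^{-\mu/8}\qquad\text{and}\qquad\Pr\big[|B-\mu|>\gamma\mu\big]\le2e^{-\gamma^2\mu/3}.\tag{1}$$

We assume $n\ge2$, since a one-node tree has no internal nodes to reveal.

**Corollary 2.4.** *If $n\ge2$ and $\delta\le k^{-2}$, then*

$$\Pr\Big[X_\delta\ge\frac{1}{40}\,\delta n\log_k\delta^{-1}\Big]\ge1-e^{-\delta n/16}.$$

*Proof.* Put $\mu=\delta n$. By (1) and Theorem 2.2, we have $|E|\ge\mu/2$ and $X_\delta\ge\lambda|E|/20\ge\mu\lambda/40$, except with probability at most $e^{-\mu/8}+e^{-\mu}$. This is at most $e^{-\mu/16}$ when $\mu\ge12$.

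The remaining case $\mu<12$ is needed only to make the statement hold for all parameter values, and one exposed node suffices for it. Let $h$ be the largest integer such that at least $n/2$ nodes have depth at least $h$, where the root has depth $0$. Then $h\ge1$. More than $n/2$ nodes have depth at most $h$, so $n<2k^{h+1}\le k^{3h}$. Since $\log_k y\le y$ for all $y>0$,

$$\mu\lambda=\mu\log_k n+\mu\log_k(1/\mu)\le36h+1\le40h.$$

With probability at least $1-e^{-\mu/2}$, some node of depth at least $h$ is exposed, and then $X_\delta\ge h\ge\mu\lambda/40$. ∎

## 3 Estimation

We turn to the problem of estimating $n$ from $T_\delta$ and $E$ when $\delta$ is unknown. Let $Y$ be the number of exposed internal nodes of $T_\delta$. When $Y>0$, the algorithm of [1] estimates $\delta$ by $Y/X_\delta$ and returns

$$\hat n=\frac{X_\delta\,|E|}{Y}.$$

We count $Y=0$ as a failure. As shown in [1], the accuracy of $\hat n$ is governed by a lower bound $t$ on $X_\delta$. Part (a) below is their Corollary 3.4, and we follow their route to it. Part (b) uses Corollary 2.4 for the lower bound instead.

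**Theorem 3.1.** *Let $T$ have $n\ge2$ nodes, each with at most $k\ge1$ children, and let $0<\epsilon\le1$. Then*

$$\Pr\big[|\hat n-n|\le\epsilon n\big]\ge1-5e^{-\epsilon^2\delta t/27}$$

*for each of the following values of $t$:*

*(a) $t=\frac18\,n\min(\delta,k^{-1})$;*

*(b) $t=\frac1{40}\,\delta n\log_k\delta^{-1}$, provided that $k\ge2$ and $\delta\le k^{-2}$.*

*Proof.* In both cases $0<t\le n$. We first show that

$$\Pr[X_\delta<t]\le e^{-\delta t/16}.\tag{2}$$

In case (b), this follows from Corollary 2.4. In case (a), put $\beta=\min(\delta,k^{-1})$. A node with $d$ children has an exposed child with probability at least $1-e^{-\beta d}\ge\beta d/2$, because $\beta d\le1$. These events are independent for different nodes, and each makes its node internal in $T_\delta$. The expected number that occur is at least $\beta(n-1)/2\ge2t$. So (1) gives $\Pr[X_\delta<t]\le e^{-t/4}$, which implies (2).

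Now fix a possible value $S$ of $T_\delta$. The event $T_\delta=S$ says exactly that the leaves of $S$ are exposed and the nodes outside $S$ are not. It places no condition on the internal nodes of $S$. Given $T_\delta$, the variable $Y$ is therefore binomial with parameters $X_\delta$ and $\delta$.

Put $\gamma=\epsilon/3$. Apply (1) to $|E|$, and also to $Y$ conditionally on each value of $T_\delta$ with $X_\delta\ge t$. Together with (2), this shows that, except with probability at most $5e^{-\epsilon^2\delta t/27}$, both $|E|/(\delta n)$ and $Y/(\delta X_\delta)$ lie in $[1-\gamma,1+\gamma]$. Their quotient is $\hat n/n$. Since $\gamma\le1/3$, this quotient lies in $[1-3\gamma,1+3\gamma]$. ∎

The leading factor $5$ can be absorbed into the exponent, giving the asymptotic form used in [1], since $5e^{-z}\le e^{-z/2}$ for $z\ge4$. Some such factor is necessary when the exponent is small. On a star with $\delta=1/2$ and $\epsilon=1/4$, the exponent in (a) stays bounded away from zero, but $\hat n$ equals $|E|$ whenever it is defined, and so the success probability tends to zero.

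## 4 Concentration

Finally, we ask when $m$ is likely to be close to its mean. No degree bound is needed here. We start from a covariance identity that appears in the work of Guillemin and Robert [3, proof of Proposition 2]. We then observe that, in any tree, the covariances along a path to the root are dominated by a geometric series.

**Theorem 4.1.** *Let $T$ have $n$ nodes and height at most $H$, and let $\epsilon,\eta>0$. If*

$$\delta\ge\min\left(\sqrt{\frac{2}{n\epsilon^2\eta}},\ \frac{2(H+1)}{n\epsilon^2\eta}\right),$$

*then $\Pr\big[|m-\mathbb E[m]|\le\epsilon\,\mathbb E[m]\big]\ge1-\eta$.*

*Proof.* Let $R_v$ indicate that $v$ is revealed, and let $p_v=\mathbb E[R_v]$. Then $p_v=1-(1-\delta)^{n_v}$, where $n_v$ is the size of the subtree rooted at $v$.

If the subtrees rooted at $u$ and $v$ are disjoint, then $R_u$ and $R_v$ are independent. Let $P_u$ be the path from $u$ to the root, including both ends. If $v\in P_u$, then $R_uR_v=R_u$, so $\operatorname{Cov}(R_u,R_v)=p_u(1-\delta)^{n_v}$. Since $m=\sum_uR_u$, we obtain

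$$\operatorname{Var}[m]\le2\sum_u p_u\sum_{v\in P_u}(1-\delta)^{n_v}.$$

The inner sum has at most $H+1$ terms, and its exponents are distinct positive integers. It is therefore at most $\min(H+1,\delta^{-1})$, and so $\operatorname{Var}[m]\le2\min(H+1,\delta^{-1})\,\mathbb E[m]$. As $\mathbb E[m]\ge\delta n$, Chebyshev's inequality gives

$$\Pr\big[|m-\mathbb E[m]|>\epsilon\,\mathbb E[m]\big]\le\frac{2\min(H+1,\delta^{-1})}{\epsilon^2\delta n}\le\eta.\qquad∎$$

This implies Theorem 4.2 of [1], whose hypothesis has $\epsilon^3$ in place of $\epsilon^2$ and carries additional factors of $\ln^2(n/\eta)$ and $\ln^3(n/\eta)$ in the two terms.

## 5 Conclusion

The long chains in a sparsely observed tree have a counting explanation. A set of nodes with few ancestors can be described briefly by tracing it down from the root, and a sparse random set rarely has so brief a description.

Our proof of the single-child theorem uses the sampling model only through an upper bound on $\Pr[E=A]$. Any law for $E$ satisfying $\Pr[E=A]\le q\,k^{-(1+\lambda/4)|A|}$ for all nonempty $A$, with some $\lambda>0$, gives $m_1\ge(1-40/\lambda)\,m$ with probability at least $1-q$. The petition data examined in [1] suggest that real exposures are correlated, so it would be interesting to identify realistic dependent models that obey such a bound.
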